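# Which policy classes admit safe exploration in constrained Markov decision processes?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study safe exploration by local search in discounted constrained Markov decision processes (CMDPs), where a learner moves through feasible policies without giving up reward. The global guarantee for log barrier policy gradient assumes Fisher non-degeneracy and a bounded transfer error. We show that when all constraints are active, these assumptions make the initial policy satisfy the guarantee already. We replace them with a necessary and sufficient condition: for log-linear policies, we determine exactly when every task with $m$ constraints has a safe path from every safe start to the optimum.

The condition has three consequences. First, with $S$ states, adding $2S+4m+2$ fixed features to any softmax parameterization removes all traps, whatever the number $N$ of actions. For log-linear classes this number is optimal within a factor of four. Second, the smallest trap-free action embedding has dimension exactly $\min\{N-1,2m+4\}$, and a safe path in it can be learned from polynomially many trajectories. Third, one constraint can raise the required dimension exponentially. Random unit embeddings are trap-free in dimension $O(\log N)$ without constraints, but need dimension $\Omega(\sqrt N)$ with one.

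## 1 Introduction

A CMDP models a control task in which reward is maximized while other cumulative quantities stay above prescribed levels (Altman, 1999). When training takes place on the real system, the constraints should also hold for the policies used during training. This requirement is called safe exploration.

Model-based algorithms meet it in tabular problems by jumping between policies that a pessimistic model certifies (Liu et al., 2021; Bura et al., 2022). Policy search methods instead take small steps inside a parameterized class. The log barrier method LB-SGD (Usmanova et al., 2024) chooses its stepsize so that each step stays feasible and, up to estimation error, improves the barrier. Such a method cannot leave the connected region of good feasible policies in which it starts. Its success therefore depends on the policy class.

Ni and Kamgarpour (2025) proved that LB-SGD is safe and reaches the optimum, up to an approximation term, with $\tilde O(\varepsilon^{-6})$ samples. They assume relaxed Fisher non-degeneracy, a bounded transfer error and a constraint qualification, as does later work (Chen et al., 2026). They examine which classes satisfy these assumptions and leave general policy representations open. Naskar et al. (2026) showed that the first two assumptions, imposed at every parameter, make every policy near-optimal. We show that imposing them only on the feasible set does not help when all constraints are active.

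Other landscape results concern unconstrained problems. Superlevel sets are connected for tabular policies (Müller and Montúfar, 2022) and for networks wide enough to represent all of them (Zeng et al., 2023). Smaller classes are treated under conditions that tie the class to the reward (Agarwal et al., 2021; Bhandari and Russo, 2024; Mei et al., 2023). Table 1 summarizes these results.

**Table 1.** Conditions that exclude traps, for $S$ states, $N$ actions and $m$ constraints.

| Work | Parameters | Condition on the rewards | Constraints |
|---|---|---|---|
| Müller and Montúfar; Zeng et al. | at least $S(N-1)$ | none | no |
| Bhandari and Russo | any | class closed under policy improvement | no |
| Mei et al. (one state) | any | features order the rewards | no |
| Ni and Kamgarpour | any | transfer error, constraint qualification | yes |
| This paper | $2S+4m+2$ | none | yes |

This paper asks which classes work for all rewards and constraints, since the class must be chosen before these are known.

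### 1.1 Contributions

- We characterize the log-linear classes in which safe local search can always reach the optimum. They are exactly the classes in which the log barrier has no traps (Theorem 3.4). To our knowledge, the characterization is new even for $m=0$.
- We give $2S+4m+2$ features that make any softmax parameterization, including a neural one, trap-free in every CMDP. We prove a nearly matching lower bound (Theorem 4.1) and find the exact minimal dimension of an action embedding (Theorem 4.2).
- We prove an exponential separation between zero constraints and one (Theorem 4.3).
- We give a simulator-free learner that follows a safe path in the minimal embedding with polynomially many steps and samples. It assumes only a safe initial policy of full support (Theorem 4.5).

Several ingredients are borrowed. Connectedness of half-space sections is the two-piece property of Banchoff (1971), and second-order obstructions to it go back to Kuiper (1970). Our polynomial features come from cyclic polytopes (Gale, 1963). Ay et al. (2013) and Matschke et al. (2011) use related constructions to represent all deterministic policies and low-dimensional faces of products of simplices. Representation alone does not exclude traps. The dimension count that does so resembles the one used for low-rank semidefinite programming (Boumal et al., 2016). Our learner uses ideas from stochastic localization (Eldan, 2013), conservative policy iteration (Kakade and Langford, 2002) and $E^3$ (Kearns and Singh, 2002).

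### 1.2 Notations

We write $[m]=\{1,\dots,m\}$. Products, quotients, exponentials and inequalities of vectors are taken entrywise, and $x(G)=\sum_{z\in G}x(z)$. For policies, $\|\pi-\pi'\|=\max_s\|\pi(\cdot|s)-\pi'(\cdot|s)\|_1$. For a quadratic form $\Omega$, $n_+(\Omega)$ is the largest dimension of a subspace on which $\Omega$ is positive definite. The empty set counts as connected.

## 2 Problem formulation

Consider finite sets $\mathcal S$ and $\mathcal A$ of $S$ states and $N\ge2$ actions. The *dynamics* consist of a kernel $P$, an initial distribution $\rho$ and a discount $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. A *task* consists of functions $r_0,\dots,r_m:\mathcal S\times\mathcal A\to[-1,1]$, with values $V_i^\pi=\mathbb E_\pi\sum_t\gamma^tr_i(s_t,a_t)$. The problem is
$$\max_\pi V_0^\pi\quad\text{s.t.}\quad V_i^\pi\ge0,\quad i\in[m],$$
over all stationary policies. Its optimal value is $V_0^*$. The log barrier is
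$$B_\eta^\pi=V_0^\pi+\eta\sum_{i=1}^m\log V_i^\pi,$$
and equals $-\infty$ unless $\pi$ is strictly feasible.

We use two standard facts (Altman, 1999; Kakade and Langford, 2002). The normalized occupancy measures $x^\pi$ satisfy $V_i^\pi=H\langle r_i,x^\pi\rangle$ and form the polytope
$$\mathcal D=\{x\ge0:Ex=(1-\gamma)\rho\},\qquad (Ex)(s')=\sum_ax(s',a)-\gamma\sum_{s,a}P(s'|s,a)x(s,a).$$
Its vertices come from deterministic policies. If $\rho>0$, then $\pi\mapsto x^\pi$ is a homeomorphism that preserves supports. Second, with $Q_i^\pi$ the action-value function and $x^{\pi}(s)=\sum_ax^\pi(s,a)$,
$$V_i^{\pi'}-V_i^\pi=H\sum_sx^{\pi'}(s)\,\langle\pi'(\cdot|s)-\pi(\cdot|s),Q_i^\pi(s,\cdot)\rangle.\tag{1}$$
In particular, values are $H^2$-Lipschitz in the policy. Up to a positive factor, every affine function on $\mathcal D$ is a value function. We ignore such factors when constructing tasks.

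**Definition 2.1.** Fix the dynamics. A continuous parameterization $\theta\mapsto\pi_\theta$ is *$m$-explorable* if, for every task with $m$ constraints, every strictly feasible $\theta_0$ and every $\varepsilon>0$, there is a continuous path $(\theta_t)_{t\in[0,1]}$ such that
$$V_i^{\theta_t}>0\ \ (i\in[m]),\qquad V_0^{\theta_t}\ge V_0^{\theta_0}-\varepsilon\quad\text{for all }t,\qquad V_0^{\theta_1}\ge V_0^*-\varepsilon.$$

A *trap* is a starting point for which this fails. Traps obstruct methods that move continuously without losing reward. They do not obstruct learners that can certify distant policies.

## 3 The log barrier landscape

### 3.1 The limits of gradient domination

Let $\pi^*$ be optimal, let $\psi_\theta=\nabla\log\pi_\theta$, and let $F_\theta=\mathbb E_{x^\theta}[\psi_\theta\psi_\theta^\top]$. The assumptions of Ni and Kamgarpour (2025) include the following, at every feasible $\theta\in\mathbb R^d$:

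1. $\|\psi_\theta\|\le M_g$, so that $\|\nabla V_i^\theta\|\le L:=M_gH^2$.
2. The nonzero eigenvalues of $F_\theta$ are at least $\mu_F>0$.
3. For $i=0,\dots,m$, the advantage $A_i^\theta$ satisfies $\mathbb E_{x^{\pi^*}}\big(A_i^\theta-(1-\gamma)\langle F_\theta^\dagger\nabla V_i^\theta,\psi_\theta\rangle\big)^2\le\varepsilon_{\rm bias}$.
4. Some unit vector has inner product greater than $\ell>0$ with every constraint gradient $\nabla V_i^\theta$ for which $0<V_i^\theta\le\nu_{\rm emf}$.

**Proposition 3.1.** Under these assumptions, with $\beta=H\sqrt{\varepsilon_{\rm bias}}$, every strictly feasible $\theta$ satisfies
$$V_0^*-V_0^\theta\le\beta+\frac L\ell\Big(\beta+\max_{i\in[m]}V_i^{\pi^*}\Big).$$

The proof is in Appendix A.1. The approximation term in their convergence proof is $\beta(1+m/c)$, where $c=\big(\ell/(4L(1+4m/3))\big)^m$. For $\ell\le L$, this is at least $\beta(1+L/\ell)$. So if all constraints are active at $\pi^*$, the initial policy already meets their optimality bound. Their safety guarantee is unaffected.

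### 3.2 Faces and stresses

A *log-linear class* with $d$ features and a fixed offset $b$ is
$$\pi_\theta(a|s)\propto\exp\big(b(s,a)+\langle\theta,\phi(s,a)\rangle\big),\qquad\theta\in\mathbb R^d.$$
Let $\overline\Pi$ be its closure. Let $\mathcal F\subseteq\mathbb R^{\mathcal S\times\mathcal A}$ be spanned by the features and by the *state functions*, meaning the functions of $s$ alone. The class is *tabular* if $\mathcal F$ is the whole space.

A *pattern* is a set $G\subseteq\mathcal S\times\mathcal A$ with at least one action in every state. Its *excess* is $e(G)=|G|-S$. The excess of a policy is that of its support. Write $\mathcal F_G$ for the space of restrictions of $\mathcal F$ to $G$, and put $d_G=\dim\mathcal F_G-S\le e(G)$.

A pattern $G$ is a *face* if some $g\in\mathcal F$ is zero on $G$ and negative elsewhere. The full set $\mathcal S\times\mathcal A$ is a face. For a face $G$, let $\Pi_G$ consist of the policies proportional to $e^{b+f}\mathbf 1_G$ with $f\in\mathcal F$. The first part of the next lemma is the usual description of the closure of an exponential family.

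**Lemma 3.2.** The closure $\overline\Pi$ is the union of the sets $\Pi_G$ over all faces $G$. Every $\theta''$ on the segment from $\theta$ to $\theta'$ satisfies $\|\pi_{\theta''}-\pi_\theta\|\le\|\pi_{\theta'}-\pi_\theta\|$.

A *stress* of $G$ is a vector $w\in\mathbb R^G$ orthogonal to $\mathcal F_G$. It defines a quadratic form
$$\Omega_w(f)=\sum_{(s,a)\in G}w(s,a)f(s,a)^2.$$
For $\pi\in\Pi_G$, let $T_\pi=\{f\in\mathcal F_G:E(x^\pi f)=0\}$. The forms $\Omega_w$ on $T_\pi$ are the possible Hessians of a value function at a stationary point, as the next lemma shows.

**Lemma 3.3.** Let $\rho>0$, $\pi\in\Pi_G$ and $x=x^\pi$. Then $T_\pi$ is a complement of the state functions in $\mathcal F_G$, so $\dim T_\pi=d_G$. For $f\in T_\pi$, let $\dot x$ and $\ddot x$ be the derivatives at $t=0$ of the occupancy measure of $\pi_t\propto\pi e^{tf}$. Then:

1. $\dot x=xf$, and $\langle w/x,\ddot x\rangle=\Omega_w(f)$ for every stress $w$.
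2. If $\langle r,xf\rangle=0$ for all $f\in T_\pi$, then some stress $w$ satisfies $\langle r,\ddot x\rangle=\Omega_w(f)$ for all $f\in T_\pi$.

Both lemmas are proved in Appendix A.2.

### 3.3 The characterization

**Theorem 3.4.** Fix $m\ge0$, dynamics with $\rho>0$, and a log-linear class. The following are equivalent.

**(a)** The class is $m$-explorable.

**(b)** For every task and every $c\in\mathbb R^{m+1}$, the set $\{\theta:V_i^\theta>c_i,\ i=0,\dots,m\}$ is connected. It is nonempty whenever some stationary policy satisfies these inequalities.

**(c)** For every task, $\eta>0$ and $c\in\mathbb R$, the set $\{\theta:B_\eta^\theta>c\}$ is connected. It is nonempty whenever some stationary policy has $B_\eta^\pi>c$.

**(d)** The following two conditions hold.

- **(N)** Every pattern $G$ with $e(G)\le m+1$ is a face and has $\mathcal F_G=\mathbb R^G$.
- **(C)** For every face $G$ with $d_G>m$, every $\pi\in\Pi_G$ and every stress $w$ of $G$,
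$$n_+\big(\Omega_w|_{T_\pi}\big)<d_G-m.$$

The implications (b) ⇒ (c) ⇒ (a) hold for every continuous parameterization and every $\rho$. If (b) holds for all positive $\rho$, it holds for all $\rho$.

The proof is in Appendix A.3. Condition (N) says that the class can approximate the simplex method. Condition (C) is a maximum principle: it lets a learner shed randomness without losing reward or safety, until the simplex method applies. Each constraint can block one direction, which explains the term $m$.

The equivalence of (a) and (c) shows that the log barrier creates no traps of its own. If safe paths exist for all tasks, they exist inside the superlevel sets of the barrier.

## 4 Analysis of explorable policy classes

### 4.1 Making any parameterization explorable

Condition (C) holds when $\mathcal F$ contains enough functions together with their squares, since every $\Omega_w$ vanishes on such functions. Fix an injective map $t:\mathcal S\times\mathcal A\to\mathbb R$. Let $\phi^\star$ consist of the $2S+4m+2$ features
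$$\mathbf 1_s\,t,\quad\mathbf 1_s\,t^2\quad(s\in\mathcal S),\qquad t^3,\dots,t^{4m+4},$$
where $\mathbf 1_s$ is the indicator of state $s$.

**Theorem 4.1.**

1. Let $z_\vartheta(s,a)$ be any logits that are continuous in $\vartheta\in\mathbb R^p$. The class
$$\pi_{\vartheta,\theta}(a|s)\propto\exp\big(z_\vartheta(s,a)+\langle\theta,\phi^\star(s,a)\rangle\big)$$
satisfies (a), (b) and (c) for all dynamics.
2. A log-linear class that is $m$-explorable for some dynamics with $\rho>0$ is either tabular or has at least $\max\{S,2m+4\}$ features.

The proof is in Appendix A.4. Setting $\theta=0$ recovers the original policy, so a known safe start is preserved. The added features depend on neither the dynamics nor the task.

### 4.2 Action embeddings and the price of one constraint

Consider
$$\pi_\theta(a|s)\propto\exp\big(b(s,a)+\langle\theta_s,\phi_a\rangle\big),\qquad\theta_s,\phi_a\in\mathbb R^k.\tag{2}$$
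This describes a network that can produce any hidden vector at each state and has a fixed output layer of width $k$. Here the characterization depends only on the polytope $K=\operatorname{conv}\{\phi_a\}$. We count $K$ as one of its own faces.

**Theorem 4.2.** For any dynamics with $\rho>0$, the class (2) is $m$-explorable if and only if both of the following hold.

- **(N′)** Every nonempty set of at most $m+2$ actions has affinely independent embeddings, and is the set of all actions on some face of $K$.
- **(C′)** Let a face of $K$ have dimension $j>m$. If $w$ is supported on its actions, $\sum_aw_a=0$ and $\sum_aw_a\phi_a=0$, then $\sum_aw_a\phi_a\phi_a^\top$ has fewer than $j-m$ positive eigenvalues.

In that case the class is $m$-explorable for all dynamics. The smallest possible $k$ is $\min\{N-1,2m+4\}$. The embedding $\phi_a=(t_a,t_a^2,\dots,t_a^{2m+4})$, with distinct reals $t_a$, satisfies both conditions.

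The proof is in Appendix A.5. For unit vectors $\phi_a$, every matrix in (C′) has trace zero. This supplies one nonpositive direction, which suffices when $m=0$. One constraint can block that direction.

**Theorem 4.3.** Let $b=0$, and let the $\phi_a$ be independent and uniform on the unit sphere of $\mathbb R^k$, with $k\ge2$.

1. If $k\ge54\ln N$, then with probability at least $1-1/N$ the class (2) is $0$-explorable for all dynamics.
2. If $k\le\sqrt{2N}-2$, then almost surely it is not $1$-explorable for any dynamics with $\rho>0$.
3. Let $\kappa=1/(128k^3)$. With probability $1-O(k^6/N)$, there is a task with one state and one constraint that has the following properties. The uniform policy has $V_1\ge\kappa H$, and $V_0^*=H$. Every path from $\theta=0$ to a policy with $V_0\ge2H/3$ either violates the constraint by $\kappa H$ or falls $\kappa H$ below the initial reward.

The proof is in Appendix A.6. At $k=\lceil54\ln N\rceil$ and large $N$, no unconstrained task has a trap. Yet one constraint creates a trap at the standard initialization, of depth $H/\operatorname{polylog}N$ and suboptimality $H/3$. If $\eta\ln(1/\kappa)<\kappa H$, no path that keeps $B_\eta$ above its initial value escapes it.

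### 4.3 Learning a safe path

The paths in the minimal embedding have polynomially many steps and can be found from data. Let $\pi_0$ have full support and satisfy $V_i^{\pi_0}\ge\nu$ for $i\in[m]$, where $\nu\in(0,1]$ is known. Use (2) with $b=\log\pi_0$ and the polynomial embedding. By (N′), every policy with at most $m+2$ actions per state lies in $\overline\Pi$.

The learner uses three moves. The first, *localize*, reaches such a sparse policy from inside the class.

**Lemma 4.4.** Let $p$ be a positive distribution on $\mathcal A$, and let $q_0,\dots,q_m\in[-1,1]^{\mathcal A}$. Let $\tau\in(0,1/2]$ satisfy $\omega:=48N\tau\ln(2N/\tau^3)\le1/2$. There is a sequence of at most $\tau^{-3}$ updates, each multiplying $p$ by the exponential of a polynomial in $t_a$ of degree at most $2m+4$, such that:

- each update has $\ell_1$ length $O(\tau)$;
- every $\langle p,q_i\rangle$ stays within $O(\omega)$ of its initial value;
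- the final distribution has mass $O(\tau^3)$ outside at most $m+2$ actions.

The second move is *prune*. At each state with $m+2$ actions in its support, choose $z\ne0$ on that support with
$$\sum_az_a=0,\qquad\langle z,Q_i^\pi(s,\cdot)\rangle=0\ \ (i\in[m]),\qquad\langle z,Q_0^\pi(s,\cdot)\rangle\ge0.$$
This is possible because there are only $m+1$ equations. Move along $z$ until an action disappears. By (1), no value falls below its starting level.

The third move is *mix*. Given a deterministic $\pi'$ and a weight $\alpha$, follow the segment from $x^\pi$ to $(1-\alpha)x^\pi+\alpha x^{\pi'}$. This adds at most one action per state.

All moves are computed in an empirical model in which rarely observed pairs pay $-1$ forever. Appendix A.7 specifies this model, its escape value $\hat e$, and the parameters $\Delta$ and $\kappa$.

**Algorithm 1.**

1. Sample from $\pi_0$ and build the model.
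2. Localize at every state, drop the residual mass, and prune. Call the result $\sigma$.
3. While some deterministic $\pi'$ has $\hat e^{\pi'}>\kappa$: mix $\sigma$ with $\pi'$ at weight $\kappa$, sample, retrace the path to $\sigma$, and update the model.
4. Maximize $\hat V_0$ subject to $\hat V_i\ge\Delta$ for $i\in[m]$. Write the optimal occupancy measure as a mixture, with weights $\alpha_j$, of at most $SN$ deterministic policies $\pi^j$.
5. Repeat $\lceil\kappa^{-1}\ln\kappa^{-1}\rceil$ times: for each $j$, mix with $\pi^j$ at weight $\kappa\alpha_j$ and then prune.

**Theorem 4.5.** For arbitrary dynamics and $\varepsilon,\delta\in(0,1)$, with probability at least $1-\delta$, Algorithm 1 follows a polygonal path from $\theta=0$ such that:

1. every policy on the path is strictly feasible and has $V_0\ge V_0^{\pi_0}-\varepsilon$;
2. the policy changes by at most $\varepsilon$ along each segment;
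3. the last policy has $V_0\ge V_0^*-\varepsilon$.

All samples come from policies on the path. The numbers of segments and trajectories are bounded by a polynomial in $S$, $N$, $H$, $1/\nu$, $1/\varepsilon$ and $\log(1/\delta)$ that does not depend on $m$.

No Fisher bound, transfer error, constraint qualification or state coverage is assumed. The polynomial is not optimized and does not improve on tabular learners that may jump. Steps are small in policy distance but can be large in $\theta$.

## 5 Conclusion

Two conditions on a log-linear class decide whether safe local search can reach the optimum of every task. They can be met with $O(S+m)$ features, and the size of the class need not grow with the number of actions. A class that is benign without constraints can fail badly with one.

Our results concern finite CMDPs, and Theorem 4.1 shows that fewer than $S$ log-linear features require a restriction on the tasks. We do not claim that plain LB-SGD finds the paths whose existence we prove. Whether a model-free method can do so efficiently remains open.

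## A Proofs

### A.1 Proof of Proposition 3.1

As in Naskar et al. (2026), we examine a nearly stationary point obtained by *minimizing* the reward. A barrier keeps this point feasible.

At a feasible $\theta'$, let $u=F_{\theta'}^\dagger\mathbb E_{x^{\pi^*}}\psi_{\theta'}$. Then $\|u\|\le M_g/\mu_F$. Equation (1) and Jensen's inequality give
$$\big|V_i^{\pi^*}-V_i^{\theta'}-\langle\nabla V_i^{\theta'},u\rangle\big|\le\beta,\qquad i=0,\dots,m.\tag{3}$$

Fix a strictly feasible $\theta$. The function
$$\theta'\mapsto V_0^{\theta'}-\eta\sum_{i\in[m]}\log V_i^{\theta'}+\eta\sqrt{1+\|\theta'-\theta\|^2}$$
tends to $+\infty$ at infinity and at the boundary of the strictly feasible set. Let $\theta_\eta$ minimize it. Comparison with $\theta$ gives $V_0^{\theta_\eta}\le V_0^\theta+O(\eta)$. With $\lambda_i=\eta/V_i^{\theta_\eta}$, stationarity gives
$$\Big\|\nabla V_0^{\theta_\eta}-\sum_i\lambda_i\nabla V_i^{\theta_\eta}\Big\|\le\eta.$$
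Constraints with value above $\nu_{\rm emf}$ have $\lambda_i=O(\eta)$. Taking the inner product with the vector in assumption 4 therefore yields $\sum_i\lambda_i\le L/\ell+O(\eta)$. Taking it with $u$ and applying (3) yields
$$V_0^*-V_0^{\theta_\eta}\le\beta+\sum_i\lambda_i\big(V_i^{\pi^*}+\beta\big)+O(\eta).$$
Let $\eta\to0$. ∎

### A.2 Proofs of Lemmas 3.2 and 3.3

*Lemma 3.2.* Suppose $g\in\mathcal F$ is zero on $G$ and negative elsewhere. The policies with logits $b+f+ng$ converge to the element of $\Pi_G$ given by $f$.

Conversely, let class members $\pi_n$ converge to $\pi$, with support $G$. Put $f_n=\log\pi_n-b\in\mathcal F$. The restrictions $f_n|_G$ converge in $\mathcal F_G$. Let $J:\mathcal F_G\to\mathcal F$ be a linear right inverse of restriction. Then $f_n-J(f_n|_G)$ vanishes on $G$ and tends to $-\infty$ elsewhere. So $G$ is a face and $\pi\in\Pi_G$.

On a segment, the policy is proportional to $\pi_\theta^{1-\alpha}\pi_{\theta'}^\alpha$. The normalizer is at most one, by the arithmetic–geometric mean inequality. Hence $\pi_{\theta''}\ge\min\{\pi_\theta,\pi_{\theta'}\}$. The claim follows from $\|p-q\|_1=2\sum_a(p_a-q_a)^+$. ∎

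*Lemma 3.3.* On state functions, the map $h\mapsto E(xh)$ multiplies by the positive vector $x(s)$ and then applies $I-\gamma P_\pi^\top$. It is therefore a bijection onto $\mathbb R^{\mathcal S}$. This proves the claim about $T_\pi$.

The occupancy measure of $\pi_t$ is $xe^{tf+h_t}$, where $h_t$ is a smooth curve of state functions with $h_0=0$. Differentiating the flow equation gives $E(x(f+\dot h))=0$, so $\dot h=0$. Thus $\dot x=xf$ and $\ddot x=x(f^2+\ddot h)$. Stresses annihilate $\ddot h$, which proves part 1.

In part 2, the functional $f\mapsto\langle r,xf\rangle$ on $\mathcal F_G$ vanishes on the kernel of $f\mapsto E(xf)$. It therefore equals $\langle y,E(xf)\rangle$ for some $y$, and $w=x(r-E^\top y)$ is a stress. Apply part 1 and $E\ddot x=0$. ∎

### A.3 Proof of Theorem 3.4

**(d) ⇒ (b).** Absorb the thresholds into the rewards, and put
$$U=\{\pi\in\overline\Pi:V_i^\pi>0,\ i=0,\dots,m\}.$$
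By (N) and Lemma 3.2, $\overline\Pi$ contains every policy of excess at most $m+1$.

*Step 1: every component of $U$ contains a policy of excess at most $m$.* Fix $\pi\in U$. For small $\eta,\epsilon>0$, the compact set $\{\pi'\in\overline\Pi:B_\eta^{\pi'}\ge B_\eta^\pi-\epsilon\}$ lies in $U$. Let $Z$ be its component containing $\pi$. View the barrier as a function of the occupancy measure, and let $\bar\pi$ maximize
$$\Phi(x)=B_\eta(x)+\tfrac\epsilon2\|x\|_2^2$$
over $Z$. Write $\bar x=x^{\bar\pi}$, and let $G$ be the face with $\bar\pi\in\Pi_G$.

Since $\|x\|_2\le1$, we have $B_\eta^{\bar\pi}\ge B_\eta^\pi-\epsilon/2$. The curves of Lemma 3.3 through $\bar\pi$ therefore stay in $Z$ for small $|t|$. First-order optimality lets us apply part 2 of that lemma with $r=\nabla\Phi(\bar x)$. Second-order optimality then gives a stress $w$ with
$$\Omega_w(f)-\eta\sum_{i\in[m]}\frac{\langle r_i,\bar xf\rangle^2}{\langle r_i,\bar x\rangle^2}+\epsilon\|\bar xf\|_2^2\le0\qquad(f\in T_{\bar\pi}).$$
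The sum vanishes on a subspace of dimension at least $d_G-m$. On that subspace $\Omega_{-w}$ is positive definite. So (C) forces $d_G\le m$.

If $e(G)\ge m+1$, then $G$ contains a pattern of excess $m+1$, and (N) gives $d_G\ge m+1$. Hence $e(G)\le m$.

*Step 2: $U$ is connected.* Take two policies in $U$ of excess at most $m$. Choose $c'>0$ below all their values, and put
$$\mathcal Q=\{x\in\mathcal D:V_i(x)\ge c',\ i\in[m]\}.$$
A point of $\mathcal Q$ with support $G$ can move in both directions along every $z\in\mathbb R^G$ with $Ez=0$ and $\langle r_i,z\rangle=0$ for $i\in[m]$. These $z$ form a space of dimension at least $e(G)-m$. So all points on vertices and edges of $\mathcal Q$ have excess at most $m+1$, and their policies lie in $\overline\Pi$.

From either of our two policies, with support $G$, move straight to a vertex that maximizes $V_0$ over $\{x\in\mathcal Q:x(G^c)=0\}$. Then follow improving edges to an optimal vertex of $\mathcal Q$. Any two optimal vertices are joined by optimal edges. All these paths lie in $U$.

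If some stationary policy has all values positive, choose $c'$ below those values. An optimal vertex of $\mathcal Q$ then shows that $U$ is nonempty.

*Step 3: passing to parameters.* Let $U'=\{\theta:\pi_\theta\in U\}$. By Lemma 3.2, every $\pi\in U$ has a neighborhood in which any two class members are joined by a segment in $U'$. Class members are dense, so this assigns one component of $U'$ to $\pi$. The assignment is locally constant, and hence constant. So $U'$ is connected, and it is nonempty if $U$ is.

**(b) ⇒ (c).** Let $W$ consist of the $v\in\mathbb R\times(0,\infty)^m$ such that $v_0+\eta\sum_i\log v_i>c$ and $V^\pi>v$ for some policy $\pi$. This set is convex, because $\mathcal D$ is convex. For $v\in W$, the set $U_v=\{\theta:V^\theta>v\}$ is nonempty and connected. The union of these sets is $\{B_\eta>c\}$. A point of $U_v$ lies in $U_{v'}$ for all $v'$ near $v$, so the union is connected. If some policy has $B_\eta^\pi>c$, then $W$ is nonempty.

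**(c) ⇒ (a).** Mixing occupancy measures gives a strictly feasible policy $\pi'$ with $V_0^{\pi'}\ge V_0^*-\varepsilon/4$. Choose $\eta$ so small that the logarithmic part of the barrier is at most $\varepsilon/8$ everywhere, and at least $-\varepsilon/8$ at $\theta_0$ and $\pi'$.

By (c), some $\theta_1$ has $B_\eta^{\theta_1}>V_0^*-\varepsilon/2$, so $V_0^{\theta_1}>V_0^*-\varepsilon$. Both $\theta_0$ and $\theta_1$ lie in the open connected set $\{B_\eta>V_0^{\theta_0}-\varepsilon/2\}$. Any path joining them in this set satisfies Definition 2.1.

Neither of the last two implications used log-linearity or $\rho>0$. To extend (b) to an arbitrary $\rho$, take a positive $\rho'$ whose values $V'$ differ from $V$ by at most $\epsilon$ for all policies. Then
$$\{V>c+2\epsilon\}\subseteq\{V'>c+\epsilon\}\subseteq\{V>c\}.$$
Letting $\epsilon\to0$ gives both parts of (b).

**(a) ⇒ (N).** By Lemma 3.2, it suffices to show that every policy of excess at most $m+1$ lies in $\overline\Pi$. For a deterministic policy with support $G$, apply (a) with $r_0=\mathbf 1_G$ and $r_i\equiv1$, and let $\varepsilon\to0$.

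Now let $\bar x\in\mathcal D$ have support $G$, with $1\le e(G)\le m+1$. Let $x^0$ come from a deterministic policy supported in $G$. The affine space $\{x\in\mathbb R^G:Ex=(1-\gamma)\rho\}$ has dimension $e(G)$. Choose affine functions $\ell_1,\dots,\ell_m$ whose common zero set in this space is the line through $x^0$ and $\bar x$. Put $\ell_0=-\sum_{i\in[m]}\ell_i$. Choose an affine $h$ with $h(x^0)=0$ and $h(\bar x)=1$.

For small $\kappa>0$, consider the task
$$V_0=\ell_0-x(G^c)+\kappa h,\qquad V_i=\ell_i-x(G^c)+\kappa^2\quad(i\in[m]).$$
Start from a class member so close to $x^0$ that it is strictly feasible, with $V_0\ge-\kappa^2$ and $h\le1/2$. Apply (a) with $\varepsilon=\kappa^2$.

The point $\bar x$ is feasible and has value $\kappa$. So at the end of the path,
$$\kappa-\kappa^2\le\sum_{i=0}^mV_i\le\kappa h+m\kappa^2.$$
Hence some point on the path has $h=1-(m+1)\kappa$. Let $x$ be a limit point of these points as $\kappa\to0$. Then $h(x)=1$ and $\ell_i(x)\ge x(G^c)\ge0$ for $i=0,\dots,m$. The $\ell_i$ sum to zero, so all these quantities vanish. Thus $x=\bar x$.

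**(a) ⇒ (C).** Suppose (C) fails for $G$, $\bar\pi$ and $w$. Write $\bar x=x^{\bar\pi}$. Let $\Omega_w$ be positive definite on a subspace $T'\subseteq T_{\bar\pi}$ of dimension $d_G-m\ge1$.

Choose $r_1,\dots,r_m$ on $G$ so that the functionals $f\mapsto\langle r_i,\bar xf\rangle$ on $T_{\bar\pi}$ are independent and have common kernel $T'$. Adding constants to the $r_i$ does not change these functionals, so we may assume $\langle r_i,\bar x\rangle=0$. Put
$$r_0=-w/\bar x-\sum_{i\in[m]}r_i\quad\text{on }G.$$
Off $G$, set all $m+1$ functions equal to a large negative constant. All values vanish at $\bar\pi$.

*The policy $\bar\pi$ is isolated in $Y=\{\pi\in\overline\Pi:V_i^\pi\ge0,\ i=0,\dots,m\}$.* First suppose that other points of $Y\cap\Pi_G$ converge to it. Write their occupancy measures as $\bar xe^{t_nf_n}$, with $t_n\downarrow0$ and unit vectors $f_n\in\mathcal F_G$. Along a subsequence, $f_n\to f\in T_{\bar\pi}$. The numbers $\langle r_i,\bar xf\rangle$ are nonnegative and sum to $-\langle w,f\rangle=0$. So $f\in T'$. For large $n$ we then have the contradiction
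$$0\le\sum_{i=0}^m\langle r_i,\bar xe^{t_nf_n}\rangle=-\langle w,e^{t_nf_n}\rangle=-\tfrac12t_n^2\big(\Omega_w(f)+o(1)\big)<0.$$

Next let $\pi\in\overline\Pi$ be near $\bar\pi$. Conditioning its actions on $G$ gives a policy $\pi^G\in\Pi_G$ near $\bar\pi$. Equation (1), applied to all rewards bounded by one, gives $\|x^\pi-x^{\pi^G}\|_1\le2Hx^\pi(G^c)$. If the penalty off $G$ is large enough, it follows that
$$V_i^\pi\le V_i^{\pi^G}-x^\pi(G^c),\qquad i=0,\dots,m.$$
So $\pi\in Y$ forces $\pi^G=\bar\pi$, and then $x^\pi(G^c)=0$. This proves isolation.

*The policy $\bar\pi$ is not optimal.* Take $0\ne f\in T'$ and the corresponding $\ddot x$. Choose $f'\in T_{\bar\pi}$ such that $z=\bar xf'-\ddot x$ satisfies $\langle r_i,z\rangle=0$ for $i\in[m]$. Then $Ez=0$ and $\langle r_0,z\rangle=\Omega_w(f)>0$. A small step from $\bar x$ along $z$ shows that $V_0^*>0$.

Choose a closed ball around $\bar\pi$ that meets $Y$ only at $\bar\pi$ and on which $V_0<V_0^*/2$. By compactness, there is $\kappa>0$ such that $\min_{0\le i\le m}V_i\le-\kappa$ on the part of its boundary that lies in $\overline\Pi$.

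By independence of the functionals and density of the class, there are strictly feasible class members arbitrarily close to $\bar\pi$. Start at one inside the ball with $V_0>-\kappa/2$, and take $\varepsilon<\min\{\kappa,V_0^*\}/2$. A path satisfying Definition 2.1 must leave the ball but cannot cross its boundary. This contradicts (a). ∎

### A.4 Proof of Theorem 4.1

*Part 1.* Fix $\vartheta$ and treat $z_\vartheta$ as the offset. We verify (N) and (C) for $\rho>0$. For a pattern $G$, let $R$ be the set of states at which it has at least two actions, and let $G_R$ be the set of its pairs at those states. Then $|G_R|=|R|+e(G)$ and $|R|\le e(G)$.

Suppose $e(G)\le m+1$. Then $|G_R|\le2m+2$, so
$$g=-\prod_{y\in G_R}(t-t(y))^2$$
lies in $\mathcal F$. It is zero on $G_R$ and negative elsewhere. For each $s\notin R$, with unique action $a_s$ in $G$, add
$$-\mathbf 1_s\big[g(s,a_s)+M(t-t(s,a_s))^2\big]$$
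with $M$ large. The result shows that $G$ is a face. Polynomial interpolation on $G_R$, together with state functions elsewhere, gives $\mathcal F_G=\mathbb R^G$. This proves (N).

Let $G$ be a face with $d_G>m$, so that $e(G)\ge m+1$. We find a subspace $\mathcal G\subseteq\mathcal F_G$ of dimension at least $S+m+1$ whose elements have their squares in $\mathcal F_G$.

- If $|R|\ge m+1$, take the span of the functions $\mathbf 1_s$ and $\mathbf 1_st$. Its dimension on $G$ is $S+|R|$.
- If $|R|\le m$, take the functions that agree on $G_R$ with a polynomial in $t$ of degree at most $|R|+m$, and are arbitrary elsewhere on $G$. Since $|G_R|\ge|R|+m+1$, the dimension is $S+m+1$. The squares have degree at most $4m$ on $G_R$.

Every $\Omega_w$ vanishes on $\mathcal G\cap T_\pi$, which has dimension at least $m+1$. This space meets every subspace of $T_\pi$ of dimension $d_G-m$ nontrivially, which proves (C).

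By Theorem 3.4, (b) holds for each fixed $\vartheta$ and every $\rho$. Consider the open set $\{(\vartheta,\theta):V>c\}$. If some policy satisfies $V>c$, then every slice of this set at fixed $\vartheta$ is nonempty and connected. The component containing the slice is locally constant in $\vartheta$, so the whole set is connected. Thus (b) holds for the joint parameterization, and (c) and (a) follow.

*Part 2.* Condition (N) holds. Fix two actions $a\ne a'$. Every deterministic pattern is a face, so the image of the linear map
$$f\mapsto\big(f(s,a)-f(s,a')\big)_{s\in\mathcal S}$$
on $\mathcal F$ meets every open orthant. The map is therefore onto. It annihilates state functions, so $d\ge S$.

If the class is not tabular, take a nonzero stress $w$ of $\mathcal S\times\mathcal A$ whose support $C$ is minimal. Suppose $C$ involves $n\ge1$ states. By minimality, the stresses supported in $C$ form a line, so $|C|\le d+n+1$. In each of these states, $w$ sums to zero and hence takes both signs.

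Suppose $w$ has at most $n+m+1$ positive entries. Extend their positions to a pattern by choosing one action in each remaining state. This pattern has excess at most $m+1$, so some $g\in\mathcal F$ is zero on it and negative elsewhere. Then $\langle w,g\rangle>0$, which is impossible. The same argument applies to $-w$. Hence $|C|\ge2n+2m+4$, and $d\ge n+2m+3\ge2m+4$. ∎

### A.5 Proof of Theorem 4.2

A face $G$ of the class consists of one face of $K$ for each state. If these have dimensions $j_s$, then $d_G=\sum_sj_s$. Condition (N) is therefore equivalent to (N′).

A stress consists of one affine dependence $w_s$ per state. The form $\Omega_w$ is unchanged when a state function is added to its argument. By Lemma 3.3,
$$d_G-n_+\big(\Omega_w|_{T_\pi}\big)=\sum_s\Big[j_s-n_+\Big(\sum_aw_s(a)\phi_a\phi_a^\top\Big)\Big],$$
and every summand is nonnegative.

Choosing a vertex of $K$ in all but one state shows that (C) implies (C′). Conversely, assume (N′) and (C′), and let $d_G>m$. If some $j_s>m$, its summand exceeds $m$. Otherwise, (N′) makes the embeddings on each chosen face affinely independent. Then $w=0$ and the sum equals $d_G>m$. This proves the equivalence. The last sentence of Theorem 3.4 extends sufficiency to all $\rho$.

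Theorem 4.1(2), applied with one state, gives $k\ge\min\{N-1,2m+4\}$. A simplex satisfies both conditions with $k=N-1$.

For the polynomial embedding, (N′) follows from interpolation and the polynomials $-\prod_{a\in G}(t-t_a)^2$, where $G$ has at most $m+2$ actions. A face of dimension greater than $m$ contains at least $m+2$ actions. On it, the polynomials of degree at most $m+1$, modulo constants, form a space of dimension $m+1$. Their squares are affine in $\phi_a$, so every $\Omega_w$ vanishes on this space. This proves (C′). ∎

### A.6 Proof of Theorem 4.3

*Part 1.* For $a\ne a'$, the spherical cap bound gives $\mathbb P(|\langle\phi_a,\phi_{a'}\rangle|\ge1/3)\le2e^{-k/18}$. With probability at least $1-N^2e^{-k/18}\ge1-1/N$, all these inner products are below $1/3$ in absolute value.

On this event, $\langle\phi_a,\cdot\rangle$ is maximized only at $a$, and $\langle\phi_a+\phi_{a'},\cdot\rangle$ is maximized exactly at $a$ and $a'$. So (N′) holds for $m=0$. On a face of dimension $j\ge1$, each matrix in (C′) has rank at most $j$ and trace $\sum_aw_a=0$. It cannot have $j$ positive eigenvalues.

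*Part 2.* Here $N\ge\binom{k+2}2$. Consider the polynomials of degree at most two that vanish at the points drawn so far. Each new point almost surely lowers the dimension of this space, unless all its elements vanish on the sphere. So after $N$ points, only the multiples of $\|z\|^2-1$ remain.

A symmetric matrix $M$ is orthogonal to all matrices in (C′) for the face $K$ exactly when $\phi_a^\top M\phi_a$ is an affine function of $\phi_a$. This now forces $M$ to be a multiple of the identity. So every traceless symmetric matrix occurs, including $\operatorname{diag}(1,\dots,1,1-k)$. This matrix has $k-1$ positive eigenvalues and violates (C′) for $m=1$.

*Part 3.* For $z$ uniform on the sphere, define
$$h_\pm(z)=\tfrac14\big(z_1^2-\tfrac1k\pm z_1\big)\in[-\tfrac12,\tfrac12],\qquad v_\pm(\theta)=\frac{\mathbb E[h_\pm(z)e^{\langle\theta,z\rangle}]}{\mathbb E[e^{\langle\theta,z\rangle}]}.$$
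Then $v_\pm(0)=0$. Let $\|\theta\|=1$, and put $y=\langle\theta,z\rangle$ and $Z=\mathbb E\cosh y\le2$. By symmetry, the tilted distribution has mean $\alpha\theta$ and second moment $I/k+\beta(\theta\theta^\top-I/k)$, where
$$\alpha Z=\mathbb E[y\sinh y]\ge\frac1k,\qquad\beta Z=\frac k{k-1}\operatorname{Cov}(y^2,\cosh y).$$
As a function of $y^2\in[0,1]$, $\cosh y$ has slope in $[1/2,1]$. Also, $\operatorname{Var}(y^2)=2(k-1)/(k^2(k+2))$. Hence
$$\frac1{k(k+2)}\le\beta Z\le\frac2{k(k+2)},$$
and so $\alpha\ge\beta\ge1/(4k^2)$. On the unit sphere, therefore,
$$\min\{v_+,v_-\}=\tfrac14\big(\beta(\theta_1^2-\tfrac1k)-\alpha|\theta_1|\big)\le-\frac\beta{4k}\le-8\kappa.\tag{4}$$

Set $r_0(a)=h_+(\phi_a)$ and $r_1(a)=h_-(\phi_a)+2\kappa$, except at one action, where $r_0=r_1=1$. Then $V_0^*=H$.

For $|h|\le1$, expanding the exponential gives
$$\sup_{\|\theta\|\le1}\Big|\frac1N\sum_ah(\phi_a)e^{\langle\theta,\phi_a\rangle}-\mathbb E\,h(z)e^{\langle\theta,z\rangle}\Big|\le\sum_{j\ge0}\frac1{j!}\Big\|\frac1N\sum_ah(\phi_a)\phi_a^{\otimes j}-\mathbb E\,h(z)z^{\otimes j}\Big\|_2.$$
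The right side has $L^2$ norm at most $e/\sqrt N$. Apply Chebyshev's inequality with $h=1$, $h_+$ and $h_-$. The exceptional action has probability at most $e^2/N$ on the unit ball. So with probability $1-O(k^6/N)$, throughout that ball,
$$|V_0/H-v_+|\le\kappa,\qquad|V_1/H-2\kappa-v_-|\le\kappa.$$
At the origin, $V_1\ge\kappa H$ and $V_0\ge-\kappa H$. In the ball, $V_0<2H/3$. On its boundary, (4) gives $V_0\le-7\kappa H$ or $V_1\le-5\kappa H$. ∎

### A.7 Proofs of Lemma 4.4 and Theorem 4.5

*Lemma 4.4.* We work with unnormalized weights. Put $\zeta=\tau^3/N$ and $J=\{a:p_a\ge\zeta\}$. Stop when $|J|\le m+2$.

Otherwise, choose a nonzero polynomial $f$ of degree at most $m+2$ such that, with $f_a=f(t_a)$,
$$\sum_{a\in J}p_af_a=0,\qquad\sum_{a\in J}p_af_aq_i(a)=0\quad(i=0,\dots,m).$$
There are $m+2$ equations and $m+3$ unknowns. The polynomial cannot vanish on all of $J$, so we may scale it to have $\max_J|f_a|=\tau$. Consider $p^\pm=pe^{\pm f-f^2/2}$.

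We have $|e^{y-y^2/2}-1-y|\le|y|^3$ for $|y|\le1/2$, and $0<e^{y-y^2/2}<2$ for all $y$. So while $\|p\|_1\le2$, either update changes $\|p\|_1$ and each $\langle p,q_i\rangle$ by at most $2\tau^3+N\zeta=3\tau^3$. It changes $p$ by $O(\tau)$ in $\ell_1$.

Let $\Psi(p)=\sum_a\ln(p_a+\zeta)$. Since $\cosh y\le e^{y^2/2}$,
$$(p_a^++\zeta)(p_a^-+\zeta)\le(p_a+\zeta)^2-p_a^2\big(1-e^{-f_a^2}\big).$$
At an action in $J$ with $|f_a|=\tau$, the right side is at most $(1-\tau^2/8)(p_a+\zeta)^2$. One of the two signs therefore lowers $\Psi$ by at least $\tau^2/16$. Choose that sign.

Initially $\Psi\le N\ln2$, and always $\Psi\ge N\ln\zeta$. So there are at most $\omega/(3\tau^3)$ updates. The total drift is at most $\omega\le1/2$, which keeps $\|p\|_1$ in $[1/2,3/2]$. Normalizing gives the lemma. ∎

*Theorem 4.5.* For a small absolute constant $c$, set
$$\Delta=\frac{\varepsilon\nu}{8H},\qquad\kappa=\frac{c\Delta}H,\qquad\xi=\frac{c\kappa^2}{H^2SN}.$$
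Choose an inverse polynomial $\tau$ with $H^2\omega\le\kappa$. Every error written $O(H\kappa)$ below has an absolute constant, so these errors total less than $\Delta/2$ when $c$ is small.

*Sampling.* Stop each trajectory with probability $1-\gamma$ after every transition, and record its last transition and rewards. The recorded pair has law $x^\pi$. A pair becomes *known* after $n=\Theta(\xi^{-2}(S+\log(SN/\delta)))$ records, and its empirical transition law is then frozen. Each sampling call uses $\Theta(n/\xi)$ trajectories. Estimate $\rho$ in the first call, and perturb the estimate to be positive.

By the $\ell_1$ concentration of empirical distributions and the Chernoff bound, the following holds with probability at least $1-\delta$. All estimates have $\ell_1$ error at most $\xi$, and each of the first $SN+1$ calls makes every pair with $x^\pi(s,a)\ge\xi$ known. We work on this event.

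*The model.* Let $\mathcal K$ be the known set, and let $T$ be the first time an unknown pair is played. Let $V_{i,\mathcal K}^\pi$ be the value when all rewards from time $T$ onward are replaced by $-1$. Put $e^\pi=\mathbb E_\pi\gamma^T$. Then $V_{i,\mathcal K}^\pi$ increases with $\mathcal K$, and
$$V_i^\pi-2He^\pi\le V_{i,\mathcal K}^\pi\le V_i^\pi,\qquad e^\pi\le Hx^\pi(\mathcal K^c).\tag{5}$$
The empirical model sends unknown pairs to an absorbing state with these rewards. Write $\hat V_i$ and $\hat e$ for its versions of $V_{i,\mathcal K}$ and $e$. Both are linear in its occupancy measure. The simulation lemma (Kearns and Singh, 2002) gives, for all policies,
$$|\hat V_i^\pi-V_{i,\mathcal K}^\pi|\le2H^2\xi,\qquad|\hat e^\pi-e^\pi|\le2H\xi.$$
In particular $V_i^\pi\ge\hat V_i^\pi-\kappa$, so it suffices to bound the model values from below.

*Lines 1 and 2.* After the first call, $e^{\pi_0}\le HSN\xi\le\kappa$. Hence $\hat V_i^{\pi_0}\ge V_i^{\pi_0}-O(H\kappa)$. Apply Lemma 4.4 at each state with $q_i=\hat Q_i^{\pi_0}(s,\cdot)/H$. By (1), the model values change by $O(H^2\omega)$. Dropping the residual mass costs less, and pruning costs nothing. Thus $\sigma$ has at most $m+1$ actions per state, and
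$$V_{i,\mathcal K}^\sigma\ge V_i^{\pi_0}-O(H\kappa).$$
This bound persists as $\mathcal K$ grows.

*Line 3.* Mixing lowers each model value by at most $2H\kappa$ and produces a policy with $\hat e\ge\kappa^2$. By (5), every policy within distance $\xi$ of it has $x^\pi(\mathcal K^c)\ge\kappa^2/(4H)\ge SN\xi$. So each call makes a new pair known, and there are at most $SN$ calls. On exit, every policy has $\hat e\le\kappa$. Hence $|\hat V_i^\pi-V_i^\pi|=O(H\kappa)$ for all $\pi$.

*Line 4.* In the true CMDP, mix an optimal occupancy measure with that of $\pi_0$, giving the latter weight $\varepsilon/(4H)$. The result has constraint values at least $2\Delta$ and reward at least $V_0^*-\varepsilon/2$. So the program is feasible. Its solution has model values $v'$ with $v_i'\ge\Delta$ for $i\in[m]$ and $v_0'\ge V_0^*-\varepsilon/2-O(H\kappa)$.

*Line 5.* Suppose a cycle starts with model values $u_0$. After its $j$th move, the values are at least
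$$u_j=u_{j-1}+\kappa\alpha_j\big(\hat V^{\pi^j}-u_{j-1}\big).$$
We have $\|u_j-u_0\|_\infty\le2H\kappa$. So the values stay above $u_0-2H\kappa$ during the cycle and end above $(1-\kappa)u_0+\kappa v'-2H\kappa^2$. By induction over the cycles, they always stay above $\min\{\hat V^\sigma,v'\}-4H\kappa$, and they finish above $v'-4H\kappa$.

*Passing to parameters.* The localization steps lie in the class. Every other move is a continuous path in $\overline\Pi$ on which each $\pi(\cdot|s)$ runs monotonically along a segment. Cut each such path into $O(S/\xi)$ pieces of length at most $\xi$. Replace the cut points by class members within distance $\xi$, as in the proof of Lemma 3.2, and join consecutive parameters by segments.

By Lemma 3.2, the policy changes by $O(\tau+\xi)\le\varepsilon$ on each segment. The additional error in value is $O(H^2(\tau+\xi))=O(\kappa)$. The bounds above now give all three claims. The numbers of moves, segments and trajectories are polynomial in the stated quantities. ∎
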